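# BOUND ONCE, EXPAND NEVER: A SHORT FINITE-CACHE ANALYSIS OF AMORTIZED COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized Composition (AmCo) estimates the clean prediction of a composed diffusion model from cached samples and corrects it with a reference model. Its error analysis has two parts: a central limit theorem for the corrected predictor, and convergence of the optimal correction coefficient. The original proof obtains both from a Taylor expansion under moments of order $4+\delta$. We prove both with second moments and no expansion. The first part follows from an exact identity. This is shorter than the original proof, but it is the classical importance-sampling argument, and we do not improve on that argument. Our new simplification is in the second part, which we deduce from the first using one pointwise inequality and the parallelogram law. Its only additional hypothesis is that the mean squared errors are finite for a single cache size. An example shows that this hypothesis cannot be dropped.

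## 1 INTRODUCTION

AmCo (Anonymous, 2027) draws $M$ anchors from a composed distribution and forms two self-normalized importance-sampling estimates from them. One estimates the unknown target clean prediction. The other estimates the known clean prediction of a reference model, so its error can be used as a control variate. Theorem 1 of that paper gives the Gaussian limit of the corrected predictor. Theorem 2 states that the coefficient minimizing the mean squared error converges to the one minimizing the trace of the limiting covariance.

Both theorems are derived there from a linearization lemma, which expands each ratio and estimates the remainder in probability and in mean square. The mean-square estimate is the difficult one, because a Taylor expansion gives no control when the denominator is small.

Is a remainder estimate needed at all? The Gaussian limit needs none, since centering the numerator gives the error exactly. That limit already supplies a sharp *lower* bound on the mean squared error for every coefficient. A sharp *upper* bound for each estimator separately then determines the cross term, by the parallelogram law.

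Our contributions are:

- We prove both theorems without Taylor expansions, higher-moment inequalities, or a uniform-integrability argument. The proof of Theorem 1 is classical, and the new part is the passage from Theorem 1 to Theorem 2.
- We obtain Theorem 2 whenever its objective is finite for one cache size. We also show that the regularity assumption in the original appendix does not guarantee this finiteness.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 Clean Predictions

Let $\pi_0\propto\widetilde\pi_0=F[q_0^{(1)},\dots,q_0^{(I)}]$ be a composed density on $\mathbb R^d$, where $F:(\mathbb R_{>0})^I\to\mathbb R_{>0}$. Fix a time $t\in(0,1)$, a state $X_t$, and a reference model $i$. The target and reference weights are

$$w_\pi(x_0)=\mathcal N(X_t;\beta_tx_0,\alpha_t^2I),\qquad w_i(x_0)=\frac{q_0^{(i)}(x_0)}{\widetilde\pi_0(x_0)}\,\mathcal N\big(X_t;\beta_t^{(i)}x_0,(\alpha_t^{(i)})^2I\big).$$

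Both are positive $\pi_0$-almost surely, and the proofs do not use their particular form. For $j\in\{\pi,i\}$ and $x_0\sim\pi_0$, define

$$W_j=\frac{w_j}{\mathbb E[w_j]},\qquad m_j=\mathbb E[W_j(x_0)\,x_0],\qquad \psi_j(x_0)=W_j(x_0)\,(x_0-m_j).$$

The vectors $m_\pi$ and $m_i$ are the clean predictions, written $m_t^\pi(X_t)$ and $m_t^{(i)}(X_t)$ in the AmCo paper. By construction, $\mathbb EW_j=1$ and $\mathbb E\psi_j=0$.

Throughout we make only the assumptions of Section 3.4 of that paper: the quantities above exist, $0<\mathbb E[w_j]<\infty$, and

$$v_j:=\mathbb E\|\psi_j\|^2<\infty.$$

### 2.2 The Corrected Predictor

Let $x_0^{[1]},x_0^{[2]},\dots$ be i.i.d. anchors from $\pi_0$. The cache estimates and their errors are

$$\hat m_j=\frac{\sum_{m=1}^M w_j(x_0^{[m]})\,x_0^{[m]}}{\sum_{m=1}^M w_j(x_0^{[m]})},\qquad e_{j,M}=\hat m_j-m_j.$$

Given a real coefficient $\hat\lambda_M$, which may depend on the anchors in any way, the corrected predictor is

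$$\hat m=\hat m_\pi+\hat\lambda_M\,(m_i-\hat m_i).$$

## 3 FINITE-CACHE ERROR ANALYSIS

The two theorems keep their original numbers. For $\lambda\in\mathbb R$, let $\Sigma^\lambda=\operatorname{Var}[\psi_\pi-\lambda\psi_i]$.

**Theorem 1** (Gaussian limit). *If $\hat\lambda_M\to\lambda$ in probability for a constant $\lambda$, then*

$$\hat m\xrightarrow{p}m_\pi\qquad\text{and}\qquad\sqrt M\,(\hat m-m_\pi)\Rightarrow\mathcal N(0,\Sigma^\lambda).$$

No second moment of the weights is required. The next theorem concerns the mean squared error of a fixed coefficient,

$$R_M(\lambda)=\mathbb E\|e_{\pi,M}-\lambda e_{i,M}\|^2.$$

**Theorem 2** (Optimal coefficient). *Suppose that, for some cache size $k\ge1$,*

$$\mathbb E\|e_{\pi,k}\|^2+\mathbb E\|e_{i,k}\|^2<\infty. \tag{1}$$

*Then $R_M$ is finite for all $M\ge k$, and $MR_M(\lambda)\to\operatorname{tr}\Sigma^\lambda$ for every $\lambda$. If also $v_i>0$, then for $M\ge k$ the unique minimizer of $R_M$ is*

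$$\lambda_M^*=\frac{\mathbb E[e_{\pi,M}\cdot e_{i,M}]}{\mathbb E\|e_{i,M}\|^2},$$

*and*

$$\lambda_M^*\longrightarrow\frac{\mathbb E[\psi_\pi\cdot\psi_i]}{v_i}=\arg\min_\lambda\operatorname{tr}\Sigma^\lambda.$$

The condition $v_i>0$ is equivalent to the original hypothesis $\mathbb E\|e_{i,M}\|^2>0$, by (2) and (3) below.

Condition (1) replaces the "standard moment conditions" of the original statement. It says exactly that $R_k$ is a real-valued quadratic, which the original derivation of $\lambda_M^*$ presupposes. It holds with $k=1$ whenever $\pi_0$ has a finite second moment, since $e_{j,1}=x_0^{[1]}-m_j$.

Appendix A contains the complete proofs. They do not depend on the next section.

## 4 EXAMPLES

### 4.1 Weights with a Negative Moment

Suppose that $\mathbb E[W_j^{-\eta}]<\infty$ for some $\eta>0$ and both $j$. Then (1) holds for every integer $k\ge1+2/\eta$. Indeed, the total weight is at least the geometric mean of any $k-1$ of the weights, so

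$$\|e_{j,k}\|\le\sum_{m=1}^k\|\psi_j(x_0^{[m]})\|\prod_{l\le k,\;l\ne m}W_j(x_0^{[l]})^{-1/(k-1)}.$$

Each summand is a product of independent square-integrable variables.

The converse fails. If $\pi_0$ is a Laplace density and $\beta_t>0$, then (1) holds with $k=1$, but the Gaussian weight $W_\pi$ has no negative moment.

### 4.2 Finiteness Cannot Be Dropped

Assumption 3 of the AmCo paper asks for positive normalizers, $v_i>0$, and moments of order $4+\delta$ for $w_j$ and $w_jx_0$. The following example satisfies it and violates (1).

Take $d=I=1$ and $F(u)=u$. Let $\pi_0=q_0^{(1)}$ be the density on $[0,\infty)$ with

$$\mathbb P(x_0>r)=\frac1{1+\log(1+r)}.$$

Choose $X_t=0$, $\beta_t=\alpha_t$, and $(\beta_t^{(i)}/\alpha_t^{(i)})^2=\kappa\in(0,1)$. Up to constant factors,

$$w_\pi(x)=\exp(-x^2/2),\qquad w_i(x)=\exp(-\kappa x^2/2).$$

Both $w_j(x)$ and $xw_j(x)$ are bounded and $v_i>0$, so Assumption 3 holds.

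Let $Y$ be the smallest of the $M$ anchors. Its tail $(1+\log(1+r))^{-M}$ is not integrable, so $\mathbb EY=\infty$. In either estimator, the share of the total weight carried by an anchor $x$ is at most $w_j(x)/w_j(Y)\le\exp(-\kappa(x-Y)^2/2)$. Since $y\exp(-\kappa y^2/2)\le\kappa^{-1/2}$,

$$0\le\hat m_j-Y\le M\kappa^{-1/2}.$$

Thus $e_{\pi,M}-\lambda e_{i,M}$ differs from $(1-\lambda)Y$ by a bounded variable. For every $M$, the objective $R_M(\lambda)$ is finite only at $\lambda=1$, which is therefore its minimizer.

As $\kappa\downarrow0$, monotone convergence gives $W_i\to1$ pointwise and $m_i\to\infty$. Hence $v_i\to\infty$ by Fatou's lemma. For small $\kappa$, the Cauchy–Schwarz inequality yields

$$\Big|\arg\min_\lambda\operatorname{tr}\Sigma^\lambda\Big|=\frac{|\mathbb E[\psi_\pi\psi_i]|}{v_i}\le\sqrt{v_\pi/v_i}<1.$$

So the finite-cache minimizers do not converge to the asymptotic one.

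The functions $\psi_j$ are bounded here, so the linearization remainders have infinite second moment. Equation (59) in Lemma 4 of the AmCo paper is therefore false under its Assumption 3 alone. Theorem 1 is unaffected.

## 5 RELATED WORKS

**Gaussian limits.** The central limit theorem for self-normalized importance sampling is classical (Geweke, 1989). Agapiou et al. (2017, Section 2.3.1) derive it from identity (2) and Slutsky's lemma, and Deligiannidis & Lee (2018) state it under the moment condition used here. It is also well known that consistently estimating a control-variate coefficient leaves the limit unchanged (Nelson, 1990; Glynn & Szechtman, 2002). Lam & Wang (2025) study control variates for nonlinear quantities. Our proof of Theorem 1 applies the classical argument to a pair of estimators.

**Moments of ratios.** The closest result to Theorem 2 that we know is Theorem 1(iv) of Daudel & Roueff (2024). It gives the limiting rescaled variance of one scalar ratio, under the same second-moment condition and a negative moment of the weight. By Section 4.1, condition (1) is strictly weaker. We also obtain the cross moment of two ratios with different denominators. This comparison concerns the statements, not the lengths of the proofs. Doukhan & Lang (2009), Agapiou et al. (2017), Deligiannidis et al. (2024), and Dragomir et al. (2026) prove nonasymptotic moment bounds under stronger integrability conditions. Our argument needs the exact leading constant, so a bound of order $1/M$ would not suffice.

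**Borrowed techniques.** Bounding a weighted mean by its largest term is standard in the literature on ratios (Doukhan & Lang, 2009). Averaging over subsamples of a fixed size appears in Burda et al. (2016), and the exponential bound is Chernoff's (1952). Truncation is the usual way to turn a weak limit into a lower bound on a moment, and González et al. (2026) use it for importance sampling. Pairing such a lower bound with the parallelogram law adapts the familiar proof of Riesz's theorem on mean convergence (see Novinger, 1972). What we add is their combination in Lemma 3 and the proof of Theorem 2.

## 6 CONCLUSION

The finite-cache analysis of AmCo reduces to the identity (2) and the inequality (4). The identity gives the Gaussian limit by the classical route. The inequality upgrades that limit to convergence of the rescaled mean squared error, and hence of the optimal coefficient, as soon as the objective is finite for one cache size.

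## A PROOFS

**Standard tools.** Write $\bar f=M^{-1}\sum_{m=1}^Mf(x_0^{[m]})$. We use three textbook limit theorems (van der Vaart, 1998, Chapter 2).

- *Law of large numbers.* If $\mathbb E|f|<\infty$, then $\bar f\to\mathbb Ef$ in probability.
- *Central limit theorem.* If a vector-valued $f$ has $\mathbb Ef=0$ and $\mathbb E\|f\|^2<\infty$, then $\sqrt M\,\bar f\Rightarrow\mathcal N(0,\operatorname{Var}f)$.
- *Slutsky's lemma.* If $Z_M\Rightarrow Z$ and random matrices $A_M$ converge in probability to a constant matrix $A$, then $A_MZ_M\Rightarrow AZ$. No independence is needed.

**An exact identity.** Subtracting $m_j$ inside the weighted mean gives

$$e_{j,M}=\bar\psi_j/\bar W_j. \tag{2}$$

Since the anchors are independent and $\mathbb E\psi_j=0$,

$$\mathbb E\|\bar\psi_j\|^2=v_j/M. \tag{3}$$

The following lemma is needed only for Theorem 2. It concerns one estimator, so we drop the index $j$.

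**Lemma 3** (Sharp upper bound). *If $\mathbb E\|e_k\|^2<\infty$, then $\mathbb E\|e_M\|^2<\infty$ for all $M\ge k$, and*

$$\limsup_{M\to\infty}M\,\mathbb E\|e_M\|^2\le v.$$

*Proof.* Fix $a\in(0,1)$. The function $s\mapsto\mathbb E\exp(s(a-W))$ equals $1$ at $s=0$. Its right derivative there is $a-1<0$, by dominated convergence and $W\ge0$. Choose $s>0$ at which its value $\rho$ is less than $1$.

For each $k$-element subset $B$ of $\{1,\dots,M\}$, let $W_B$ be the total weight of the anchors in $B$, and let $e_B$ be the error computed from those anchors alone. Every anchor lies in equally many subsets, so $e_M=\sum_BW_Be_B/\sum_BW_B$. This is a convex combination, and hence $\|e_M\|^2\le\sum_B\|e_B\|^2$. It follows that

$$\|e_M\|^2\le\frac{\|\bar\psi\|^2}{a^2}+\sum_B\|e_B\|^2\prod_{m=1}^M\exp\big(s(a-W(x_0^{[m]}))\big). \tag{4}$$

Indeed, if $\bar W\ge a$, the first term suffices by (2). Otherwise the product exceeds $1$ and the second term suffices.

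In the summand for $B$, each factor with $m\in B$ is at most $\exp(s)$. The other $M-k$ factors have mean $\rho$ and are independent of each other and of $e_B$. Taking expectations and using (3),

$$M\,\mathbb E\|e_M\|^2\le\frac v{a^2}+M\binom Mk\exp(sk)\,\rho^{M-k}\,\mathbb E\|e_k\|^2.$$

The last term is finite and tends to $0$ as $M\to\infty$. Now let $a\uparrow1$. □

**Proof of Theorem 1.** By (2),

$$\sqrt M\,(\hat m-m_\pi)=\frac1{\bar W_\pi}\,\sqrt M\,\bar\psi_\pi-\frac{\hat\lambda_M}{\bar W_i}\,\sqrt M\,\bar\psi_i.$$

The two coefficients tend in probability to $1$ and $\lambda$, by the law of large numbers. By the central limit theorem, $\sqrt M(\bar\psi_\pi,\bar\psi_i)\Rightarrow(G_\pi,G_i)$, a centered Gaussian vector with the covariance of $(\psi_\pi,\psi_i)$. Slutsky's lemma gives the limit $G_\pi-\lambda G_i\sim\mathcal N(0,\Sigma^\lambda)$. Dividing by $\sqrt M$ gives consistency. □

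**Proof of Theorem 2.** By Lemma 3, $R_M$ is finite for $M\ge k$. Put

$$V(\lambda)=\operatorname{tr}\Sigma^\lambda=v_\pi-2\lambda\,\mathbb E[\psi_\pi\cdot\psi_i]+\lambda^2v_i.$$

Apply Theorem 1 with the constant coefficient $\lambda$. For $G\sim\mathcal N(0,\Sigma^\lambda)$ and $L>0$,

$$MR_M(\lambda)\ge\mathbb E\min\big\{M\|e_{\pi,M}-\lambda e_{i,M}\|^2,L\big\}\longrightarrow\mathbb E\min\{\|G\|^2,L\}.$$

Letting $L\to\infty$ gives

$$\liminf_{M\to\infty}MR_M(\lambda)\ge V(\lambda)\qquad\text{for every }\lambda. \tag{5}$$

The parallelogram law gives $R_M(\lambda)+R_M(-\lambda)=2\,\mathbb E\|e_{\pi,M}\|^2+2\lambda^2\,\mathbb E\|e_{i,M}\|^2$. By Lemma 3,

$$\limsup_{M\to\infty}\big[MR_M(\lambda)+MR_M(-\lambda)\big]\le2v_\pi+2\lambda^2v_i=V(\lambda)+V(-\lambda).$$

Subtracting (5) at $-\lambda$ yields $\limsup_MMR_M(\lambda)\le V(\lambda)$. Together with (5), this proves $MR_M(\lambda)\to V(\lambda)$.

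The coefficients of a quadratic are fixed linear combinations of its values at $-1$, $0$ and $1$. Hence the coefficients of

$$MR_M(\lambda)=M\,\mathbb E\|e_{\pi,M}\|^2-2\lambda M\,\mathbb E[e_{\pi,M}\cdot e_{i,M}]+\lambda^2M\,\mathbb E\|e_{i,M}\|^2$$

converge to those of $V$. If $v_i>0$, the leading coefficient is positive by (2) and (3). The unique minimizer is then $\lambda_M^*$, and it converges to $\mathbb E[\psi_\pi\cdot\psi_i]/v_i$, the unique minimizer of $V$. □
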